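\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\out}{out}

\begin{document}
\title{A Preconditioned Iterative Method of Almost Linear Cost\\ for Stokes Flow with Rigid Particles of Arbitrary Shape\\ on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider Stokes flow with freely moving rigid particles in a container $\Omega\subset\R^d$, $d\in\{2,3\}$. The problem is discretized by the Bernardi--Raugel element on a shape-regular, quasi-uniform mesh of size $h$ fitted to the particles. The particles are polyhedra that touch neither each other nor the wall. Their number, sizes, shapes and topology are arbitrary, and the gaps may be one element wide. Let $N\simeq(\operatorname{diam}\Omega/h)^d$, which for a fixed container is comparable to the number of unknowns. We construct a randomized preconditioner for the conjugate gradient method. With high probability and in exact arithmetic, the velocity is obtained with relative energy error $\delta$ in $N(\log N)^{O(1)}\log(1/\delta)$ operations if $d=2$, and in $N^{1+o(1)}\log(1/\delta)$ operations if $d=3$. The bounds include the set-up and do not depend on the particles. The method replaces rigidity by a penalty, which is weakened and sparsified from level to level of a W-cycle.
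\end{abstract}

\section{Introduction}

We study the iterative solution of the discretized Stokes problem
\begin{equation}\label{E:pde}
-\Delta u+\nabla p=f,\qquad \dv u=0\qquad\text{in }\Omega\setminus\overline{\mc D},
\end{equation}
where $\mc D$ is the union of rigid particles $\mc D^1,\dots,\mc D^m$. The velocity vanishes on $\Gamma=\partial\Omega$. On each particle it equals an unknown rigid motion, which is determined by the force and the torque applied to that particle. This is the infinite-contrast limit of a flow with highly viscous inclusions.

For scalar diffusion, Gorb, Kramarenko and Kuznetsov \cite{GKK} showed that a medium with highly conducting inclusions costs no more than a bounded number of homogeneous solves, and they named particulate flows among the motivating applications. Their proof extends functions from each inclusion into a private neighborhood of it. It therefore needs gaps comparable to the size of the inclusions, and its constant is an extension constant, which depends on their shape. The experiments in \cite{GKK0} show that convergence does deteriorate when the gaps close.

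In the scalar case these restrictions can be avoided by solvers for graph Laplacians \cite{ST,BHV}. A suspension is not a resistor network, however. Particles rotate and act as levers, a thin film resists squeezing far more than shearing, and a pocket of incompressible fluid couples all the particles around it, see e.g.\ \cite{BGN}.

Our goal is a solver for \eqref{E:pde} whose cost is almost proportional to the size of the mesh for every configuration of non-touching particles that a quasi-uniform mesh resolves. This includes polydisperse packings, tangled fibers, stacks of platelets, rolled sheets, linked rings and porous bodies. With $N\simeq(\operatorname{diam}\Omega/h)^d$, the main result, Theorem \ref{T:main}, bounds the cost of computing the discrete velocity with relative energy error $\delta$ by
\[
N(\log N)^{c}\log(1/\delta)\quad(d=2),\qquad N\exp\big(c\sqrt{\log N\log\log N}\big)\log(1/\delta)\quad(d=3).
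\]
The constant $c$ depends only on the shape regularity and quasi-uniformity of the mesh. The set-up is randomized, and operations are counted in exact arithmetic.

We keep two features of \cite{GKK}. The reference operator is that of the homogeneous medium, and each inclusion enters through a projector that removes its zero-energy modes. Here the projector defines a penalty. In multilevel coordinates for the homogeneous fluid, the penalized matrix has the form $\mb I+\mb X^T\mb\Pi\mb X$. Dividing the penalty by $t^2$ changes this matrix by a factor of at most $t^2$, which costs about $t$ iterations. We prove that the weakened matrix has a spectral approximation of size about $N/t$, whatever the particles are. The two effects balance on every level. In three dimensions the main difficulty is that the penalty must measure the flux through large pieces of an arbitrary surface. We write these fluxes as circulations along the cuts of an expander hierarchy, and use that long loops are few while short loops nearly cancel.

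Solvers for dense suspensions have received much attention. Lubrication-based block preconditioners are used in \cite{FS,Mangal}, and a two-body preconditioner for nearly touching disks is developed in \cite{BTB}. Their robustness is demonstrated numerically. Geometry-robust pressure preconditioners for \emph{fixed} obstacles are studied in \cite{Xin1,Xin2}. Classical nested dissection on a regular grid takes $O(N^{3/2})$ operations in the plane and $O(N^2)$ in space. For related truss problems, which have no incompressibility constraint, the exponents $5/4$ in the plane \cite{DS} and $5/3$ for unions of a bounded number of well-shaped convex bodies in space \cite{KPSZ} have been obtained, while general trusses are as hard as general linear systems \cite{KZ}. We know of no earlier almost linear bound for freely moving particles that is uniform in their shapes and spacing.

Several tools are borrowed. Multilevel generating systems go back to \cite{BPX}, the fictitious space lemma to \cite{Nep}, and W-cycles with inner Chebyshev steps to \cite{AV,Kuz}. Row sampling is taken from \cite{SS}. Chains of preconditioners in which an easy part is given more and more weight while the rest is sampled appear in \cite{KMP,KLMMS}, and for dense matrices with decaying spectrum in \cite{DeS}. The expander hierarchy is due to \cite{GRST}. The new steps are the choice of the penalty (Lemmas \ref{L:surface} and \ref{L:R}) and its geometry-independent compression (Lemma \ref{L:split}).

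Section \ref{S:form} formulates the discrete problem and the penalty, and Section \ref{S:method} describes the method. Its eigenvalues are estimated in Section \ref{S:eig} and its cost in Section \ref{S:cost}. Section \ref{S:concl} contains conclusions.

\section{Problem Formulation}\label{S:form}

\subsection{Variational formulation and discretization}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded polyhedral domain with a conforming simplicial mesh $\Omega_h$. Each particle $\mc D^s$ is a connected union of elements. A \emph{face} is a $(d-1)$-simplex of the mesh, and $\Sigma=\Gamma\cup\partial\mc D$ is the boundary of the fluid. We make the following assumptions.
\begin{itemize}
\item[(A1)] The mesh is shape-regular and quasi-uniform with size $h$.
\item[(A2)] The closures of the particles are disjoint from each other and from $\Gamma$.
\item[(A3)] If $d=3$, every edge of a face of $\Sigma$ belongs to exactly two faces of $\Sigma$.
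\end{itemize}
Assumption (A3) holds for Lipschitz polyhedra and involves no constant.

We rescale so that $h=1$ and $\overline\Omega\subset[0,L)^d$, where $L\simeq\operatorname{diam}\Omega$ is a power of two. We put $N=L^d$ and assume that $N$ is large. By (A1), a ball of radius $\rho\ge1$ meets $O(\rho^d)$ elements. Constants denoted by $c$, or implied by $\lesssim$ and $O(\cdot)$, depend only on the constants in (A1). The letter $\Lambda$ denotes a quantity of the form
\begin{equation}\label{E:Lambda}
\Lambda=(\log N)^c\quad(d=2),\qquad \Lambda=\exp\big(c\sqrt{\log N\log\log N}\big)\quad(d=3),
\end{equation}
where $c$ may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\norm\cdot$ for the $L^2$ norm or the spectral norm. \emph{With high probability} means with failure probability at most $N^{-10}$. The randomized routines quoted below achieve this at the price of powers of $\log N$.

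Let $\widetilde V_h$ be the Bernardi--Raugel space \cite{BR} of continuous piecewise linear vector fields enriched by one normal bubble on each face. Its degrees of freedom are the values at the vertices and the fluxes through the faces. The trace on a face is determined by the degrees of freedom of that face. Let $V_h=\widetilde V_h\cap H^1_0(\Omega)^d$. With piecewise constant pressures, the admissible velocities form the space
\[
Z_h=\Big\{u\in V_h:\ \int_T\dv u\,dy=0\ \ \forall T\in\Omega_h,\quad u|_{\mc D^s}\text{ is a rigid motion}\ \ \forall s\Big\}.
\]
The discrete problem, see e.g.\ \cite{GPHJ} for this formulation, reads:
\begin{equation}\label{E:fem}
\text{Find }u_h\in Z_h\text{ such that}\quad A(u_h,v):=2\int_\Omega e(u_h):e(v)\,dy=f(v)\quad\forall v\in Z_h .
\end{equation}
Here $e(u)$ is the symmetric gradient. The functional $f$ on $V_h$ is given by its load vector and includes the forces and torques on the particles. The solution contains the velocities of all particles. The stiffness matrix of $A$ on $V_h$ is denoted by $\mb A$. By Korn's identity in $H^1_0(\Omega)^d$,
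\begin{equation}\label{E:korn}
\norm{\nabla u}^2\le A(u,u)\le2\norm{\nabla u}^2,\qquad u\in V_h .
\end{equation}

\subsection{Potentials and multilevel coordinates}

A \emph{potential} $a$ is a scalar function if $d=2$, with $\curl a=(\partial_2a,-\partial_1a)$, and a vector field if $d=3$. A \emph{data vector} $(v,\alpha)$ consists of a vector $v_z\in\R^d$ for each vertex $z$, together with a number $\alpha_z$ for each vertex if $d=2$, or a number $\alpha_e$ for each oriented edge if $d=3$.

Let $\mb U(v,\alpha)\in\widetilde V_h$ be the field with vertex values $v_z$ whose flux through a face $F$ is the signed sum of $\alpha$ over $\partial F$. Its net flux out of each element is zero, and
\begin{equation}\label{E:U}
\norm{\nabla\mb U(v,\alpha)}\lesssim|(v,\alpha)| .
\end{equation}
For a continuous potential $a$, let $\alpha(a)$ be the vector of values $a(z)$ if $d=2$, and of line integrals $\int_ea\cdot dy$ if $d=3$. For $a\in C^1$ put $\mc Ia=((\curl a(z))_z,\alpha(a))$. By Stokes' theorem, $\mb U\mc Ia$ is the interpolant of $\curl a$. It equals $\curl a$ if this field is affine.

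Let $B$ be the tensor-product cubic B-spline. For each \emph{scale} $\ell\in\{1,2,4,\dots,L\}$ consider those potentials
\[
\varphi_{\ell,i}(y)=\ell^{2-d/2}B(y/\ell-i),\qquad i\in\mathbb Z^d,
\]
whose supports meet $\overline\Omega$. If $d=3$, each is multiplied by the three coordinate vectors, and $i$ also labels the direction. There are $O(N/\ell^d)$ potentials of scale $\ell$. Their supports have bounded overlap, and
\begin{equation}\label{E:amp}
|\nabla^r\varphi_{\ell,i}|\lesssim\ell^{2-r-d/2},\qquad r=0,1,2 .
\end{equation}
A coordinate vector $x$ consists of a data vector $x^0$ and of coefficients $x_{\ell,i}$. We define
\[
\mb Wx=x^0+\sum_{\ell,i}x_{\ell,i}\,\mc I\varphi_{\ell,i}.
\]
The matrix $\mb W$ has $O(N)$ rows and columns and $O(\log N)$ nonzero entries in each row. It does not depend on the particles.

\subsection{A hierarchy on the boundary of the fluid}\label{S:hier}

In this subsection $d=3$. Let $\mc G$ be the graph whose nodes are the faces of $\Sigma$ and whose edges are the edges of these faces. We orient the faces by the normal pointing out of the fluid. By (A3), the two faces at an edge induce opposite orientations on it. Hence $\alpha$ defines a flow on $\mc G$, and the flux of $\mb U(v,\alpha)$ through a face $F$ is the net outflow $(\dv_{\mc G}\alpha)_F$.

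We use the following form of the boundary-linked expander decomposition. In a multigraph, $k_S$ is the degree of a node $S$, and $\out(\mc V)$ is the number of edges leaving a set $\mc V$ of nodes.

\begin{proposition}[{\cite[Section 4]{GRST}}]\label{P: exp}
There are $\gamma=(\log N)^{O(1)}$, $\gamma\ge1$, and a randomized algorithm with the following property. Given $b\ge2$ and a set $\mc U$ of nodes of positive degree in a multigraph with $O(N)$ edges, it uses $O(\gamma b^2\sum_{S\in\mc U}k_S)$ operations and, with high probability, partitions $\mc U$ into clusters $\mc V$ such that:
\begin{itemize}
\item[(i)] $\sum_{\mc V}\out(\mc V)\le\gamma\big(\out(\mc U)+b^{-1}\sum_{S\in\mc U}k_S\big)$.
\item[(ii)] Let $o_S$ be the number of edges from $S\in\mc V$ that leave $\mc V$, and let $\nu_S=k_S/b+o_S$. Every splitting $\mc V=\mc V'\cup\mc V''$ is crossed by at least $\gamma^{-1}\min\{\nu(\mc V'),\nu(\mc V'')\}$ edges.
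\end{itemize}
\end{proposition}

In the terminology of \cite{GRST} this is an $(\alpha,\phi)$-expander decomposition of $\mc U$ with $\phi=1/b$ and $\alpha$ an inverse power of $\log N$.

Let $b$ be the smallest power of two above $\exp\sqrt{\log N\log\log N}$, and let $\mu_j=b^j$. We construct nested partitions $\mc P_0,\mc P_1,\dots$ of the faces of $\Sigma$. We write $E_j$ for the set of edges between different parts of $\mc P_j$, and $k_S$ for the number of edges leaving a part $S$.

The parts of $\mc P_0$ are single faces. Given $\mc P_j$, contract each part to a node, keeping the edges of $E_j$. For each cube $Q$ of the grid of half-open cubes with side $\mu_{j+1}$, apply Proposition \ref{P: exp} to the set $\mc U_Q$ of parts with $k_S>0$ whose faces have their barycenters in $Q$. The clusters, together with the parts having $k_S=0$, form $\mc P_{j+1}$. By induction, each part of $\mc P_j$ has its barycenters in one cube of side $\mu_j$, and by (ii) it is connected in $\mc G$. We stop at the first level $j_*$ with $E_{j_*}=\emptyset$.

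\begin{lemma}\label{L:count}
With high probability at each use of Proposition \ref{P: exp}, the construction takes $\Lambda N$ operations and $j_*\lesssim\log N/\log b$. Moreover, $\#E_j\le\Lambda N/\mu_j$, and a ball of radius $\rho\ge1$ meets at most $\Lambda\rho^3/\min\{\rho,\mu_j\}$ edges of $E_j$.
\end{lemma}

\begin{proof}
An edge leaving $\mc U_Q$ lies within distance $O(1)$ of $\partial Q$, so $\out(\mc U_Q)\lesssim\mu_{j+1}^2$. No edge leaves $\mc U_Q$ if $\mu_{j+1}\ge L$. Let $n_j$ be the maximum, over the cubes of side $\mu_j$, of the sum of $k_S$ over the parts of $\mc P_j$ in that cube. By (i),
\[
\#E_{j+1}\lesssim\gamma\big(N/\mu_{j+1}+\#E_j/b\big),\qquad n_{j+1}\lesssim\gamma\big(\mu_{j+1}^2+b^2n_j\big).
\]
Hence $\#E_j\lesssim(c\gamma)^jN/\mu_j$ and $n_j\lesssim(c\gamma)^j\mu_j^2$. The first bound gives $j_*\lesssim\log N/\log b$. It follows that $b(c\gamma)^{j_*}\le\Lambda$, which also bounds the cost.

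For a ball of radius $\rho$, take the largest $i\le j$ with $\mu_i\le\rho$. Since $E_j\subset E_i$, the ball meets $O((\rho/\mu_i)^3n_i)\le\Lambda\rho^3/\mu_i$ edges of $E_j$. Either $i=j$ or $\mu_i>\rho/b$, and the last claim follows.
\end{proof}

For a part $S$ we denote by $\Phi_S(\alpha)=\sum_{F\in S}(\dv_{\mc G}\alpha)_F$ the flux through $S$. It is a signed sum of $\alpha_e$ over the $k_S$ edges leaving $S$.

\subsection{The penalty}

A \emph{body} $\mc B$ is the closure of a particle or a connected component of $\Gamma$. By (A2) the bodies are disjoint. To each body we attach a space $\mc K_{\mc B}$ of potentials of its admissible motions:
\[
\begin{array}{c|c|c}
&\text{particle}&\text{wall}\\ \hline
d=2&\operatorname{span}\{1,y_1,y_2,|y|^2\}&\operatorname{span}\{1\}\\[2pt]
d=3&\{\tfrac12\xi\times y-\tfrac12|y|^2\omega:\ \xi,\omega\in\R^3\}&\{0\}
\end{array}
\]
For a particle, $\curl\mc K_{\mc B}$ is the space of rigid motions. Let $\mb O_{\mc B}(v,\alpha)$ be the vector with the following entries:
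\begin{itemize}
\item the components of $v_z$, for all vertices $z\in\mc B$;
\item if $d=2$, the numbers $\alpha_z$, for all vertices $z\in\mc B$;
\item if $d=3$, the numbers $(\mu_j/k_S)^{1/2}\Phi_S(\alpha)$, for all $j$ and all $S\in\mc P_j$ with $S\subset\mc B$ and $k_S>0$.
\end{itemize}
The map $\mb O_{\mc B}\mc I$ is injective on $\mc K_{\mc B}$. Let $\mb\Pi_{\mc B}$ be the orthogonal projector onto the complement of its range. Stacking the bodies, we put
\[
\mb X=\mb O\mb W,\qquad \mb\Pi=\operatorname{diag}(\mb\Pi_{\mc B}).
\]
The matrix $\mb X$ has $O(N\log^2N)$ rows and nonzero entries. The penalty is
\begin{equation}\label{E:pen}
|\mb\Pi\mb Xx|^2=\sum_{\mc B}\ \min_{a\in\mc K_{\mc B}}|\mb O_{\mc B}(\mb Wx-\mc Ia)|^2 .
\end{equation}
The matrix $\mb\Pi$ is the counterpart of the projector $\mb I-\tilde{\mb Q}$ of \cite{GKK}, which subtracts the mean value on each inclusion.

\section{Preconditioned Iterative Method}\label{S:method}

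The preconditioner has the form
\begin{equation}\label{E:H}
\boldsymbol{\mc H}=\mb R\,\mb H_0\,\mb R^T .
\end{equation}
Here $\mb R$ maps coordinate vectors to $Z_h$, and $\mb H_0$ is a W-cycle that approximates the inverse of $\mb I+\mb X^T\mb\Pi\mb X$. We apply the preconditioned conjugate gradient (PCG) method to \eqref{E:fem} with zero initial guess. All search directions lie in $Z_h$, and $\mb R^T$ annihilates the functionals that vanish on $Z_h$. Thus the method needs only products with $\mb A$ and $\boldsymbol{\mc H}$, and no basis of $Z_h$.

\subsection{The transfer operator}\label{S:R}

Given $x$, let $a_{\mc B}$ be the minimizers in \eqref{E:pen}. They solve least squares problems with at most six unknowns. Let $(w,\zeta)$ be the data vector that equals $\mb Wx-\mc Ia_{\mc B}$ on the vertices and edges of each body $\mc B$ and vanishes elsewhere. Then
\begin{equation}\label{E:misfit}
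|\mb O(w,\zeta)|=|\mb\Pi\mb Xx| .
\end{equation}
If $d=2$, put $\beta=\zeta$. If $d=3$, let $\beta$ be a flow on $\mc G$, extended by zero to the other mesh edges, which depends linearly on $\dv_{\mc G}\zeta$ and satisfies
\begin{equation}\label{E:beta}
\dv_{\mc G}\beta=\dv_{\mc G}\zeta,\qquad |\beta|\le2\min\{|\beta'|:\ \dv_{\mc G}\beta'=\dv_{\mc G}\zeta\}.
\end{equation}
Such a flow is obtained as follows. With high probability, the algorithm of \cite{KS} produces in nearly linear time a sparse Cholesky factorization that approximates the Laplacian of $\mc G$ within a constant factor. Then $O(\log N)$ Richardson steps give the minimal flow with relative error $N^{-2}$. We route the remaining divergence along a spanning forest, which amplifies this error by $O(N)$ at most.

Now set
\[
u'=\mb U\big(\mb Wx-(w,\beta)\big),\qquad
\mb Rx=\begin{cases}u'&\text{in }\Omega\setminus\mc D,\\ \curl a_{\mc B}&\text{in a particle }\mc B.\end{cases}
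\]
On each face of $\Sigma$ in $\mc B$, the fields $u'$ and $\curl a_{\mc B}$ have the same degrees of freedom and hence the same trace. Therefore $\mb Rx\in Z_h$. The map $\mb R$ is a composition of linear steps of total cost $\Lambda N$. Transposing these steps gives $\mb R^T$ at the same cost.

\subsection{A sparse form of the projector}

The matrix $\mb\Pi$ couples all rows that belong to one body, however long the body is. We replace it by constraints that involve at most seven rows each.

\begin{lemma}\label{L:C}
In $\Lambda N$ operations one can compute a matrix $\mb C$, with at most $\Lambda N$ rows and at most seven nonzero entries per row, such that $\frac12\mb\Pi\le\mb C^T\mb C\le2\mb\Pi$. The construction succeeds with high probability for each body.
\end{lemma}

\begin{proof}
For one body write $\mb\Pi_{\mc B}=\mb I-\mb Q\mb Q^T$, where $\mb Q\in\R^{n\times q}$ has orthonormal columns and $q\le6$. The cases $q=0$ and $q=n$ are trivial. For a set $I$ of $q+1$ rows define a vector $g_I$, supported in $I$, by $(g_I,z)=\det[\mb Q\ z]_I$. The Cauchy--Binet formula gives
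\[
|\mb\Pi_{\mc B}z|^2=\det\big([\mb Q\ z]^T[\mb Q\ z]\big)=\sum_I(g_I,z)^2,\qquad |g_I|^2=\sum_{i\in I}(\det\mb Q_{I\setminus i})^2 .
\]
Choose a set $I'$ of $q$ rows with probability $(\det\mb Q_{I'})^2$, and add one more row uniformly at random. This produces $I$ with probability $|g_I|^2/(n-q)$. The rank-one projector $g_Ig_I^T/|g_I|^2$ thus has expectation $\mb\Pi_{\mc B}/(n-q)$. By the matrix Chernoff inequality \cite{Tropp}, the scaled average of $O(n\log N)$ independent samples lies between $\frac12\mb\Pi_{\mc B}$ and $2\mb\Pi_{\mc B}$ with high probability.

The set $I'$ is drawn row by row, each row with probability proportional to its squared distance from the span of the rows already drawn \cite{HKPV}. A binary tree that stores partial sums of the outer products of the rows of $\mb Q$ allows one such draw in $O(\log n)$ operations.
\end{proof}

\subsection{The W-cycle}\label{S:cycle}

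The levels of the cycle differ in the strength of the penalty:
\[
\mb M_k=\mb I+4^{-k}(\mb C\mb X)^T(\mb C\mb X),\qquad k=0,\dots,k_* .
\]
We shall see in Lemma \ref{L:split} that $\norm{\mb C\mb X}\le K$ for a known number $K=\Lambda N$. Let $k_*$ be the least positive integer with $4^{k_*}\ge k_*K^2$, and let $\eta=1/k_*$. Then $k_*\simeq\log N$, $2^{k_*}\le\Lambda N$, and $\mb M_{k_*}\le e^\eta\mb I$. In Section \ref{S:cost} we construct matrices $\mb Y_k$, with $\mb Y_{k_*}=0$, such that
\begin{equation}\label{E:Mk}
e^{-\eta}\mb M_k\le\widetilde{\mb M}_k:=\mb I+\mb Y_k^T\mb Y_k\le e^{\eta}\mb M_k .
\end{equation}
Let $\mc J_k$ be the set of coordinates in which at least one of $\mb Y_k,\dots,\mb Y_{k_*}$ has a nonzero column. Start from $\mb H_{k_*}=\mb I$ and $\theta_{k_*}=1$, and define for $k<k_*$
\[
\mb P_k=\tfrac14e^{-2\eta}\mb H_{k+1},\qquad \vartheta_k=\tfrac14e^{-4\eta}\theta_{k+1},\qquad \theta_k=\frac{4\vartheta_k}{(1+\vartheta_k)^2},
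\]
\begin{equation}\label{E:Hk}
\mb H_k=\frac4{(1+\vartheta_k)^2}\Big((1+\vartheta_k)\mb P_k-\mb P_k\widetilde{\mb M}_k\mb P_k\Big)\quad\text{on }\R^{\mc J_k}.
\end{equation}
On the remaining coordinates $\mb H_k$ is the identity. One application of \eqref{E:Hk} calls $\mb H_{k+1}$ twice and $\widetilde{\mb M}_k$ once.

\section{Eigenvalue Estimates}\label{S:eig}

\subsection{Estimates for the transfer operator}

We first show that in three dimensions the weighted fluxes control the correction $\beta$.

\begin{lemma}\label{L:surface}
For every flow $\zeta$ on $\mc G$,
\[
\min\{|\beta|^2:\ \dv_{\mc G}\beta=\dv_{\mc G}\zeta\}\le\Lambda\sum_j\ \sum_{S\in\mc P_j,\,k_S>0}\frac{\mu_j}{k_S}\,\Phi_S(\zeta)^2 .
\]
\end{lemma}

\begin{proof}
By duality, the left-hand side is the supremum of $(\dv_{\mc G}\zeta,p)^2/D_0$ over functions $p$ on the faces, where $D_0$ is the sum of the squared differences of $p$ across the edges of $\mc G$. Put $p^0=p$. On each cluster $\mc V$ of parts of $\mc P_j$, define $p^{j+1}$ as a $\nu$-median of $p^j$. On a part with $k_S=0$ keep the value. Let $D_j$ be the sum of the squared differences of $p^j$ across $E_j$, and let $D_j(\mc V)$ be the contribution of the edges inside $\mc V$.

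Put $q_S=p^j_S-p^{j+1}_{\mc V}$ for $S\in\mc V$. The supports of the positive and negative parts $q_\pm$ each carry at most half of $\nu(\mc V)$. We apply Proposition \ref{P: exp}(ii) to the level sets of $q_+^2$ and $q_-^2$ and integrate over the level. Summing over the edges $SS'$ inside $\mc V$, we obtain
\[
\sum_{S\in\mc V}\Big(\frac{k_S}b+o_S\Big)q_S^2\le\gamma\sum_{SS'}|q_S-q_{S'}|\big(|q_S|+|q_{S'}|\big)\le\gamma D_j(\mc V)^{1/2}\Big(2\sum_{S\in\mc V}k_Sq_S^2\Big)^{1/2}.
\]
Consequently,
\begin{equation}\label{E:poinc}
\sum_{S\in\mc V}k_Sq_S^2\le2\gamma^2b^2D_j(\mc V),\qquad \sum_{S\in\mc V}o_Sq_S^2\le2\gamma^2b\,D_j(\mc V).
\end{equation}
Across an edge $SS'$ of $E_{j+1}$, the difference of $p^{j+1}$ is $(p^j_S-p^j_{S'})-q_S+q_{S'}$. The second inequality in \eqref{E:poinc} therefore gives $D_{j+1}\le3D_j+6\gamma^2bD_j$. Hence $D_j\le(9\gamma^2)^j\mu_jD_0\le\Lambda\mu_jD_0$.

A part with $k_S=0$ has $\Phi_S=0$, and all parts of $\mc P_{j_*}$ are of this kind. Telescoping over the levels and using the first inequality in \eqref{E:poinc}, we find
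\[
(\dv_{\mc G}\zeta,p)=\sum_{j<j_*}\ \sum_{S\in\mc P_j,\,k_S>0}\Phi_S(\zeta)\,q_S\le\sum_{j<j_*}\Big(\sum_S\frac{\Phi_S(\zeta)^2}{k_S}\Big)^{1/2}\big(\Lambda\mu_jD_0\big)^{1/2}.
\]
The Cauchy--Schwarz inequality in $j$ completes the proof.
\end{proof}

The next lemma concerns the homogeneous fluid only.

\begin{lemma}\label{L:W}
For every $x$ we have $\norm{\nabla\mb U\mb Wx}^2\lesssim|x|^2\log N$. Every $u\in V_h$ with zero net flux out of each element can be written as $u=\mb U\mb Wx$ with $|x|^2\lesssim\norm{\nabla u}^2\log N$.
\end{lemma}

\begin{proof}
Let $g=\sum_ix_{\ell,i}\varphi_{\ell,i}$. Since interpolation reproduces constants, $\norm{\nabla\mb U\mc Ig}_{L^2(T)}\lesssim\norm{\nabla^2g}_{L^\infty(T)}$. By \eqref{E:amp} and bounded overlap, $\norm{\nabla\mb U\mc Ig}^2\lesssim\sum_ix_{\ell,i}^2$. Summing over the scales and using \eqref{E:U} gives the first claim.

For the second claim, take on each element a field $u_T\in H^1_0(T)^d$ with $\dv u_T=\dv u$ and $\norm{u_T}_{H^1(T)}\lesssim\norm{\nabla u}_{L^2(T)}$. It exists because $\dv u$ has mean zero on $T$. The field $\tilde u=u-\sum_Tu_T$, extended by zero, is solenoidal and has the same traces on all faces as $u$. Being compactly supported, it has mean zero, so its Fourier transform is $O(|\xi|L^{1+d/2}\norm{\tilde u})$. The Biot--Savart formula then gives a potential $a\in H^2(\R^d)$ with $\curl a=\tilde u$ and
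\[
\norm{\nabla^2a}\lesssim\norm{\nabla u},\qquad \norm a\lesssim L\norm{\tilde u}\lesssim L^2\norm{\nabla u}.
\]
Let $P_\ell$ be the $L^2(\R^d)$ projection onto the cubic splines with knot spacing $\ell$, and let $g=P_1a$. The standard spline estimates are $\norm{a-P_\ell a}\lesssim\ell^2\norm{\nabla^2a}$ and $\norm{a-g}_{H^2}\lesssim\norm{\nabla^2a}$. In the decomposition
\[
g=P_La+\sum_{\ell<L}(P_\ell-P_{2\ell})a
\]
the term of scale $\ell$ has $L^2$ norm $O(\ell^2\norm{\nabla u})$. By the stability of B-splines, its coefficients satisfy $\sum_ix_{\ell,i}^2\lesssim\norm{\nabla u}^2$. We discard the splines whose supports miss $\overline\Omega$.

Finally put $x^0=((u(z))_z,\alpha(a))-\mc Ig$, so that $\mb U\mb Wx=u$. Since $d\le3$, the entries of $\alpha(a-g)$ on an element $T$ are $O(\norm{a-g}_{H^2(T)})$. For a vertex $z\in T$,
\[
|u(z)-\curl g(z)|\lesssim\norm{u-\tilde u}_{L^2(T)}+\norm{\nabla(a-g)}_{L^2(T)}+\norm{\nabla u}_{L^\infty(T)}+\norm{\nabla^2g}_{L^\infty(T)} .
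\]
Summing the squares, and using inverse inequalities for $u$ and $g$, we get $|x^0|\lesssim\norm{\nabla u}$.
\end{proof}

\begin{lemma}\label{L:R}
For every $x$ we have $A(\mb Rx,\mb Rx)\le\Lambda\big(|x|^2+|\mb\Pi\mb Xx|^2\big)$. For every $u\in Z_h$ there is $x$ with
\[
\mb Rx=u,\qquad \mb\Pi\mb Xx=0,\qquad |x|^2\lesssim A(u,u)\log N .
\]
\end{lemma}

\begin{proof}
By \eqref{E:misfit}, and by \eqref{E:beta} and Lemma \ref{L:surface} if $d=3$, we have $|(w,\beta)|^2\le\Lambda|\mb\Pi\mb Xx|^2$. With \eqref{E:U} and Lemma \ref{L:W} this gives $\norm{\nabla u'}^2\le\Lambda(|x|^2+|\mb\Pi\mb Xx|^2)$. Inside a particle, $\mb Rx$ is affine, hence harmonic, and has the same boundary values as $u'$. So $\norm{\nabla\mb Rx}\le\norm{\nabla u'}$, and \eqref{E:korn} yields the first claim.

For $u\in Z_h$ take $x$ from Lemma \ref{L:W}, and choose $a_{\mc B}\in\mc K_{\mc B}$ with $\curl a_{\mc B}=u$ on $\mc B$. On $\mc B$, the data vector $\mb Wx-\mc Ia_{\mc B}$ has zero vertex velocities and zero flux through every face. If $d=3$, it is therefore annihilated by $\mb O_{\mc B}$. If $d=2$, its $\alpha$-part is constant on the connected set $\mc B$, and we absorb this constant into $a_{\mc B}$. Thus $\mb\Pi\mb Xx=0$, and the $a_{\mc B}$ are the minimizers in \eqref{E:pen}. It follows that $w=0$, $\beta=0$ and $\mb Rx=u$.
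\end{proof}

\begin{remark}
No function is extended from a particle into a neighborhood of it. The correction $(w,\beta)$ changes only the degrees of freedom in the elements that touch a body. This is why neither the gaps nor the shapes enter Lemma \ref{L:R}.
\end{remark}

\subsection{Eigenvalue estimates for the matrix $\boldsymbol{\mc H}\mb A$}

\begin{lemma}\label{L:cycle}
If \eqref{E:Mk} holds on the levels $k,\dots,k_*$, then the eigenvalues of $\mb H_k\widetilde{\mb M}_k$ lie in $[\theta_k,1]$, and $\theta_k^{-1}\le e^4(k_*+1)$.
\end{lemma}

\begin{proof}
We use downward induction. Since $\mb M_{k+1}\le\mb M_k\le4\mb M_{k+1}$,
\[
e^{-2\eta}\widetilde{\mb M}_{k+1}\le\widetilde{\mb M}_k\le4e^{2\eta}\widetilde{\mb M}_{k+1}.
\]
Hence the eigenvalues of $\mb P_k\widetilde{\mb M}_k$ lie in $[\vartheta_k,1]$. Both factors leave $\R^{\mc J_k}$ and its complement invariant. On the complement, $\mb H_k\widetilde{\mb M}_k$ is the identity. On $\R^{\mc J_k}$, it is the polynomial $4\lambda(1+\vartheta_k-\lambda)/(1+\vartheta_k)^2$ in $\lambda=\mb P_k\widetilde{\mb M}_k$, and this polynomial maps $[\vartheta_k,1]$ onto $[\theta_k,1]$. Finally,
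\[
\theta_k^{-1}=\frac1{4\vartheta_k}+\frac12+\frac{\vartheta_k}4\le e^{4\eta}\theta_{k+1}^{-1}+1,
\]
and $\eta k_*=1$.
\end{proof}

We recall the fictitious space lemma \cite{Nep}. Let $\mb R$ map into $Z_h$ and let $\mb H_0$ be symmetric positive definite. Suppose that $A(\mb Rx,\mb Rx)\le c_1(\mb H_0^{-1}x,x)$ for all $x$, and that each $u\in Z_h$ has a preimage $x$ with $(\mb H_0^{-1}x,x)\le c_0A(u,u)$. Then the eigenvalues of $\mb R\mb H_0\mb R^T\mb A$ on $Z_h$ lie in $[1/c_0,c_1]$.

By Lemmas \ref{L:C} and \ref{L:cycle},
\[
|x|^2+|\mb\Pi\mb Xx|^2\lesssim(\mb H_0^{-1}x,x)\lesssim\big(|x|^2+|\mb\Pi\mb Xx|^2\big)\log N .
\]
Together with Lemma \ref{L:R}, this gives the following statement.

\begin{theorem}\label{T:eig}
Assume (A1)--(A3), that the randomized constructions of Sections \ref{S:form} and \ref{S:method} succeed, and that \eqref{E:Mk} holds on all levels. Then the eigenvalues of $\boldsymbol{\mc H}\mb A$ on $Z_h$ lie in $[c/\log^2N,\ \Lambda]$ with $c>0$.
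\end{theorem}

\section{Arithmetical Cost}\label{S:cost}

Level $k$ of the cycle is visited $2^k$ times. We must therefore find matrices $\mb Y_k$ that satisfy \eqref{E:Mk} and can be applied in $\Lambda N2^{-k}$ operations.

\subsection{Compression of the penalty}

\begin{lemma}\label{L:split}
For every $t>0$ there is a splitting $\mb X=\mb X'+\mb X''+\mb E$, computable in $\Lambda N$ operations, such that:
\begin{itemize}
\item[(i)] $\mb X'$ has at most $\Lambda N/t$ nonzero columns and $O(\log N)$ nonzero entries in each row;
\item[(ii)] $\mb X''$ has at most $\Lambda N/t$ nonzero entries;
\item[(iii)] $\norm{\mb E}\le t$.
\end{itemize}
In particular, $\norm{\mb X}\le\Lambda N$.
\end{lemma}

\begin{proof}
It suffices to treat $t\ge1$ with (iii) replaced by $\norm{\mb E}\le\Lambda t$. Indeed, we may then rescale $t$ by $\Lambda$, and take $\mb X''=\mb X$ for the remaining values $t\le\Lambda$. The last assertion follows by choosing $t$ so large that (i) and (ii) force $\mb X'=\mb X''=0$.

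We group the columns of $\mb X$ by their scale $\ell$. The columns of $x^0$ form one more group, to which we assign the scale $1$. We group the rows into vertex rows and, if $d=3$, flux rows of each level $j$. There are $O(\log^2N)$ blocks, so it is enough to split each block.

\smallskip
\emph{Step 1: vertex rows.} In a block of scale $\ell$, each row has $O(1)$ nonzero entries and each column has $O(\ell^d)$. By \eqref{E:amp}, the block has norm $O(\ell)$ for the rows $v_z$, and $O(\ell^2)$ for the rows $\alpha_z$ in two dimensions. We put the block into $\mb X'$ if $\ell^2>t$, and into $\mb E$ otherwise. The number of columns with $\ell^2>t$ is $O(\sum_{\ell^2>t}N/\ell^d)=O(N/t)$. This completes the proof for $d=2$.

\smallskip
From now on $d=3$. Fix a level $j$ and a scale $\ell$, and write $\mu=\mu_j$ and $g=\sum_ix_{\ell,i}\varphi_{\ell,i}$. Let $c_*$ be the maximal edge length. For an edge $e$, let $m_e^2$ be the sum of $x_{\ell,i}^2$ over the splines whose supports meet the $c_*\ell$-neighborhood of $e$. By \eqref{E:amp}, in this neighborhood
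\begin{equation}\label{E:g}
|g|\lesssim\ell^{1/2}m_e,\qquad |\nabla g|\lesssim\ell^{-1/2}m_e .
\end{equation}
By Lemma \ref{L:count},
\begin{equation}\label{E:me}
\sum_{e\in E_j}m_e^2\le\frac{\Lambda\ell^3}{\min\{\ell,\mu\}}\sum_ix_{\ell,i}^2 .
\end{equation}
For the columns of $x^0$ the estimates below hold with $\ell=1$ and $m_e=|x^0_e|$.

\smallskip
\emph{Step 2: flux rows with $\mu\le\ell$.} A part $S\in\mc P_j$ has diameter $O(\mu)$, so its row has $O(1)$ nonzero entries in this block. Each edge of $E_j$ leaves two parts. By the Cauchy--Schwarz inequality, \eqref{E:g} and \eqref{E:me},
\[
\sum_S\frac\mu{k_S}\Phi_S(\alpha(g))^2\le2\mu\sum_{e\in E_j}\alpha_e(g)^2\lesssim\mu\ell\sum_{e\in E_j}m_e^2\le\Lambda\ell^4\sum_ix_{\ell,i}^2 .
\]
The block has norm at most $\Lambda\ell^2$, and we treat it as in Step 1.

\smallskip
\emph{Step 3: flux rows with $\mu>\ell$.} The $k_S$ edges leaving $S$ form the oriented boundary of a union of faces. They therefore split into edge-disjoint closed loops $\Upsilon$ in the mesh, and
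\[
\Phi_S(\alpha(g))=\sum_\Upsilon\oint_\Upsilon g\cdot dy .
\]
Let $\lambda_\Upsilon$ be the number of edges of $\Upsilon$, and let $l_\Upsilon=\min\{\lambda_\Upsilon,\ell\}$. We put the contribution of $\Upsilon$ into $\mb X''$ if $\mu l_\Upsilon\ge t$, and into $\mb E$ otherwise.

A loop meets $O(1+\lambda_\Upsilon/\ell)=O(\lambda_\Upsilon/l_\Upsilon)$ supports. For a retained loop this is $O(\lambda_\Upsilon\mu/t)$. The lengths of all loops on level $j$ add up to $2\#E_j\le\Lambda N/\mu$. So the block contributes at most $\Lambda N/t$ entries to $\mb X''$.

For every loop we have
\begin{equation}\label{E:loop}
\Big|\oint_\Upsilon g\cdot dy\Big|\lesssim l_\Upsilon\,\ell^{-1/2}\sum_{e\in\Upsilon}m_e .
\end{equation}
If $\lambda_\Upsilon\ge\ell$, this follows from the first bound in \eqref{E:g}. If $\lambda_\Upsilon<\ell$, we subtract from $g$ its value at one point of the loop, which does not change the circulation, and use the second bound. A discarded loop has $l_\Upsilon<t/\mu$. By \eqref{E:loop}, the Cauchy--Schwarz inequality and \eqref{E:me},
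\[
\sum_S\frac\mu{k_S}\Big(\sum_{\text{discarded }\Upsilon}\oint_\Upsilon g\cdot dy\Big)^2\lesssim\frac\mu\ell\Big(\frac t\mu\Big)^2\sum_{e\in E_j}m_e^2\le\Lambda t^2\,\frac\ell\mu\sum_ix_{\ell,i}^2 .
\]
Since $\ell<\mu$, the discarded part of the block has norm at most $\Lambda t$.

All three matrices are assembled in one pass over the vertices and the edges of each $E_j$ for each scale.
\end{proof}

\subsection{Construction of the level matrices}

Lemma \ref{L:split} leaves few columns, but $\mb X'$ may still have about $N$ rows. We reduce their number by sampling, as in \cite{SS,KLMMS}.

\begin{lemma}\label{L:Y}
The matrices $\mb Y_k$ can be constructed in $\Lambda N$ operations, each with high probability, so that \eqref{E:Mk} holds, $\#\mc J_k\le\Lambda N2^{-k}$, and $\mb H_k$ can be applied on $\R^{\mc J_k}$ in $\Lambda N2^{-k}$ operations.
\end{lemma}

\begin{proof}
We proceed from $k=k_*$, where $\mb Y_{k_*}=0$, down to $k=0$. Suppose that the levels above $k$ have been constructed. Apply Lemma \ref{L:split} with $t=\eta2^k/10$, and put
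\[
\widehat{\mb Y}=2^{-k}\mb C(\mb X'+\mb X''),\qquad \widehat{\mb M}=\mb I+\widehat{\mb Y}^T\widehat{\mb Y}.
\]
We have $\norm{\widehat{\mb Y}-2^{-k}\mb C\mb X}\le\sqrt2\,\eta/10$. The triangle inequality for the vectors $(x,\widehat{\mb Y}x)$ and $(x,2^{-k}\mb C\mb Xx)$ gives
\[
e^{-\eta/2}\mb M_k\le\widehat{\mb M}\le e^{\eta/2}\mb M_k .
\]
The matrix $\widehat{\mb Y}$ has at most $\Lambda N2^{-k}$ nonzero columns. Let $y_i^T$ be its rows, and let $\tau_i=(\widehat{\mb M}^{-1}y_i,y_i)$. Then
\begin{equation}\label{E:tau}
\sum_i\tau_i\le\operatorname{rank}\widehat{\mb Y}\le\Lambda N2^{-k}.
\end{equation}

To estimate the numbers $\tau_i$, consider
\[
\mb Z=\begin{bmatrix}\mb I\\ \mb Y_{k+1}\end{bmatrix}\mb H_{k+1},\qquad \mb Z^T\mb Z=\mb H_{k+1}\widetilde{\mb M}_{k+1}\mb H_{k+1}.
\]
By Lemma \ref{L:cycle}, $\theta_{k+1}^2\widetilde{\mb M}_{k+1}^{-1}\le\mb Z^T\mb Z\le\widetilde{\mb M}_{k+1}^{-1}$. Since $\widetilde{\mb M}_{k+1}$ and $\widehat{\mb M}$ agree within a constant factor, $|\mb Zy_i|^2\lesssim\tau_i\lesssim|\mb Zy_i|^2\log^2N$. By the Johnson--Lindenstrauss lemma, the products of $\widehat{\mb Y}\mb Z^T$ with $O(\log N)$ random sign vectors determine all $|\mb Zy_i|$ within a factor of two, with high probability. With $\widehat{\mb Y}$ kept in factored form, this takes $\Lambda N$ operations. We obtain numbers $\tilde\tau_i$ with $\tau_i\le\tilde\tau_i\lesssim\tau_i\log^2N$.

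Keep each row independently with probability $\pi_i=\min\{1,c\eta^{-2}\tilde\tau_i\log N\}$, and divide the kept rows by $\sqrt{\pi_i}$. Call the result $\mb Y_k$. The matrix
\[
\widehat{\mb M}^{-1/2}\big(\mb Y_k^T\mb Y_k-\widehat{\mb Y}^T\widehat{\mb Y}\big)\widehat{\mb M}^{-1/2}
\]
is a sum of independent centered terms. The norm of each term and the norm of the total variance are at most $\eta^2/(c\log N)$. For large $c$, the matrix Bernstein inequality \cite{Tropp} bounds the norm of the sum by $\eta/4$ with high probability. This proves \eqref{E:Mk}. By \eqref{E:tau} and $2^k\le\Lambda N$, with high probability at most $\Lambda N2^{-k}$ rows are kept.

We store $\mb Y_k$ as the product of the kept rows of $\mb C$, suitably scaled, and of those rows of $\mb X'+\mb X''$ to which they refer. By Lemma \ref{L:C} there are at most $\Lambda N2^{-k}$ rows of the latter kind. By Lemma \ref{L:split}(i) and (ii), they contain at most $\Lambda N2^{-k}$ nonzero entries in total. Thus $\widetilde{\mb M}_k$ is applied on $\R^{\mc J_k}$ in $\Lambda N2^{-k}$ operations, and $\#\mc J_k\le\#\mc J_{k+1}+\Lambda N2^{-k}$.

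The cost $T_k$ of \eqref{E:Hk} satisfies $T_k\le2T_{k+1}+\Lambda N2^{-k}$, with the same $\Lambda$ on all levels. Hence $T_k\le(k_*+1)\Lambda N2^{-k}$.
\end{proof}

The set-up calls at most $N^2$ randomized routines, so all of them succeed with probability at least $1-1/N$. In that event one application of $\boldsymbol{\mc H}$ costs $\Lambda N$ operations, by Section \ref{S:R} and Lemma \ref{L:Y}. By Theorem \ref{T:eig}, the condition number of $\boldsymbol{\mc H}\mb A$ on $Z_h$ is at most $\Lambda$. The PCG method therefore reduces the error by the factor $\delta$ in $O(\sqrt\Lambda\log(2/\delta))$ iterations. We arrive at the main result.

\begin{theorem}\label{T:main}
Let $d\in\{2,3\}$, let (A1)--(A3) hold, and let $N\simeq(\operatorname{diam}\Omega/h)^d$. Let $\Lambda$ be given by \eqref{E:Lambda}, with a constant $c$ that depends only on the shape regularity and quasi-uniformity of the mesh. With probability at least $1-1/N$, the preconditioner \eqref{E:H} is constructed in $\Lambda N$ arithmetic operations and has the following property. For every load $f$ and every $\delta\in(0,\frac12]$, the PCG method produces in
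\[
\Lambda N\log(1/\delta)
\]
arithmetic operations a velocity $\hat u_h\in Z_h$ with
\[
A(\hat u_h-u_h,\hat u_h-u_h)\le\delta^2A(u_h,u_h),
\]
where $u_h$ solves \eqref{E:fem}. The bounds do not depend on the number, sizes, shapes or positions of the particles, nor on the shape of the container.
\end{theorem}

\section{Conclusions}\label{S:concl}

On a fitted, shape-regular, quasi-uniform mesh, the velocity of a Stokes suspension of non-touching rigid particles can be computed at almost the cost of a homogeneous flow. The overhead is a power of $\log N$ in the plane and $N^{o(1)}$ in space. The separation of the inclusions and the extension theorem on which \cite{GKK} relies are not needed. Every iterate satisfies the rigidity and discrete incompressibility constraints exactly.

The result has definite limits. It concerns rigid particles, and we have not proved a bound that is uniform in a finite viscosity ratio. Quasi-uniformity is used in all counting estimates, so meshes graded toward near-contacts are not covered. The analysis assumes exact arithmetic, and the exponents in $\Lambda$ have not been optimized. The method has not been implemented, and we make no claim about its speed at practical mesh sizes.

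\end{document}
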